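# Sharp Blind Sampling Rates for Separated Bands with Non-Vanishing Boundaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blind sampling of $N$ bands of width $B$ needs rate $2NB$ in the worst case. We determine how much of this rate remains necessary when the band boundaries carry energy. We use the multiple measurement vectors model of the multi-coset sampler (MCS), with signal norm at most one and worst-case noise of norm $\varepsilon$. The spectrum is sufficiently sparse, the bands are separated by a fixed guard, and the first and last frequency bins of each band have norm at least $\eta$. The band interiors are arbitrary. Let the bin width and the noise tend to zero, the noise subexponentially in the number of bins, with $\log\eta/\log\varepsilon\to\theta<1$. Then the minimal rate for locating all boundary bins is $2\theta NB$, and the minimal rate for stable reconstruction is $(1+\theta)NB$. Explicit non-adaptive MCSs approach both rates, and no linear sampler of unit gain does better. For fine bins, small $\eta$ and every $\varepsilon\le\eta^2$, we also find the order of the number of MCS channels needed to locate the boundaries. Without noise it is $N\min\{n,\sqrt{n\log(1/\eta)}\}$, where $n$ is the number of bins per band.**

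***Index Terms*—Multi-coset sampling, spectrum sensing, Landau rate, band boundaries, multiple measurement vectors.**

## I. Introduction

A cognitive radio must find the occupied parts of a wide spectrum, and often recover the signals there, without sampling at the Nyquist rate. For $N$ bands of width $B$ at known positions, stable reconstruction needs the Landau rate $NB$ [1]. For unknown positions, the worst-case rate is $2NB$ [2], [3]. The multi-coset sampler (MCS) can approach the Landau rate blindly for almost all signals, under a rank condition on the signal matrix [4]. Column partitioning has been used to bring practical MCS decoders closer to $2NB$ [5].

Xiao, Wang and Lin [6] observed that a band is determined by its boundaries. They proposed a multiple measurement vectors (MMV) model that retains only the boundary entries and is therefore much sparser. However, this row-extracted matrix is formed from the unknown signal, and it is not what the sampler measures. Two questions remain. How many actual samples are needed to find the boundaries? How much does their use save in reconstruction?

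Reduced-rate sensing has been studied under other assumptions, including stationarity [7], [8], piecewise smooth or edge-sparse power spectra [9], [10], and random signalling [11]. Closest in aim is the converter of Xiao and Wang [12]. It mixes a comb of spectral segments, locates the edges to within the comb spacing, and then resamples through channels tuned to the estimated bands. Cai *et al.* [13] find most bands of a time-concentrated signal using the Landau number of samples up to logarithmic factors. To our knowledge, the worst-case minimal rates have not been determined as a function of the boundary energy.

In this paper, we answer both questions for separated bands in the limit of fine frequency bins and small noise. Let $\theta$ be the ratio of the signal-to-boundary level to the signal-to-noise level, both in decibels. The minimal rates are $2\theta NB$ for sensing and $(1+\theta)NB$ for reconstruction. Both tend to the classical $2NB$ as the boundaries sink to the noise level. For $\theta<1/2$, every signal in the class is located from samples below the Landau rate. The proofs rest on two ideas.

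- **Boundary filtering:** We sample at the blind rate only during a fraction $\tau$ of each period. A polynomial filter suppresses the unobserved part of the period and leaves the boundary rows unchanged. These rows are then visible down to level about $\varepsilon^\tau$.
- **Boundary peeling:** For an arbitrary sampler, we repeatedly delete a visible end row from a support. Each deletion lowers a log-determinant by a definite amount. If the rate is too small, the process stops early and yields two admissible signals that cannot be distinguished.

The filter is a polynomial version of Carleman's quenching function [14]. Borwein and Erdélyi [15] used the same principle to bound polynomials from below on an arc. Our noiseless square-root law parallels the bound of Borwein, Erdélyi and Kós [16] on the multiplicity of a zero at $1$. We also use column partitioning [5], [6], an annihilating-filter test in the style of Prony and Capon [17], Selberg's minorant [18], Bang's sign argument [19], and a polynomial of Halász [20].

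## II. Preliminaries

Rows of $\mathbf X\in\mathbb C^{L\times J}$ are denoted by $\mathbf X_0,\dots,\mathbf X_{L-1}$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For a polynomial $u$, $\|u\|_1$ is the sum of the moduli of its coefficients. Intervals of rows consist of integers, and logarithms are natural. We write $z_k=e^{\mathrm j2\pi k/L}$.

An MCS has $p$ channels with distinct delays $c_i\in[0,L-1]$, measured in Nyquist periods. Each channel runs at rate $f_s=f_{\rm nyq}/L$, so the total rate is $pf_s$. Row $k$ of $\mathbf X$ holds the spectrum on the bin $[kf_s,(k+1)f_s)$. The standard MMV description [2], [6], with normalized columns, is

$$\mathbf Y=\mathbf A\mathbf X+\mathbf E,\qquad \mathbf A_{i,k}=z_k^{c_i}/\sqrt p,\qquad \|\mathbf E\|\le\varepsilon. \tag{1}$$

Put $\mathbf x_c=\sum_kz_k^c\mathbf X_k$, and let $\mathbf y_{c_i}=\sqrt p\,\mathbf Y_i$ be the observed version of $\mathbf x_{c_i}$. For $\|\mathbf X\|\le1$,

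$$\sum_{c=0}^{L-1}\|\mathbf x_c\|^2\le L,\qquad \sum_i\|\mathbf y_{c_i}-\mathbf x_{c_i}\|^2\le L\|\mathbf E\|^2. \tag{2}$$

Our main lower bounds allow more general devices. A *linear sampler* is any linear map $\mathcal A:\mathbb C^{L\times J}\to\mathbb C^P$ of unit gain, meaning that every matrix with one entry $1$ and all others $0$ has an image of norm at most $1$. Its output is perturbed by noise of norm at most $\varepsilon$. We set $p=P/J$ and call $pf_s$ its rate. This includes the MCS, the normalized modulated wideband converter [21], and devices that mix different columns.

## III. The Boundary Model

**Definition 1.** *A matrix $\mathbf X$ belongs to $\mathcal X=\mathcal X(N,n,g,\eta)$ if $\|\mathbf X\|\le1$ and its nonzero rows lie in at most $N$ intervals $[a_j,b_j]\subseteq[g,L-g-1]$, called bands, such that*

$$b_j-a_j<n,\qquad a_{j+1}\ge a_j+n+g,\qquad \|\mathbf X_{a_j}\|,\ \|\mathbf X_{b_j}\|\ge\eta. \tag{3}$$

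*The subclass $\mathcal X_=$ consists of the matrices whose bands all have exactly $n$ rows.*

The bands are determined by $\mathbf X$. Interior rows may vanish, and $\mathbf X$ may have rank one. The subclass $\mathcal X_=$ corresponds to the equal-bandwidth setting of [6], with a guard of $g$ rows between bands.

A sampler *senses* a class if some decoder returns the exact bands for every signal in the class and every admissible noise. It *reconstructs* the class *with gain $\Gamma$* if some decoder always achieves $\|\hat{\mathbf X}-\mathbf X\|\le\Gamma\varepsilon$.

For the next two theorems, fix $N$, the bandwidth $B$, a guard width $G>0$, and $f_{\rm nyq}>N(3B+2G)$. Let $L/N$ run through the powers of two, and set

$$n=\lceil B/f_s\rceil,\qquad g=\lceil G/f_s\rceil,\qquad 0<\eta\le 1/(7N).$$

The number of columns $J\ge1$ is arbitrary. For large $L$, we have $L\ge N(3n+2g)$.

**Theorem 1.** *Suppose that, as $L\to\infty$,*

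$$\varepsilon\to0,\qquad \log\frac1\varepsilon=o(L),\qquad \frac{\log\eta}{\log\varepsilon}\to\theta\in[0,1).$$

*For each fixed $R$, the following statements hold for all large $L$.*

*(a) If $R>2\theta NB$, an MCS of rate at most $R$ senses $\mathcal X$. If $R<2\theta NB$, no linear sampler of rate at most $R$ does so.*

*(b) If $R>(1+\theta)NB$, an MCS of rate at most $R$ reconstructs $\mathcal X$ with a gain independent of $L$. If $R<(1+\theta)NB$, no linear sampler of rate at most $R$ reconstructs $\mathcal X$ with gain $\varepsilon^{-o(1)}$.*

*For the MCS, both thresholds are unchanged when $\mathcal X$ is replaced by $\mathcal X_=$.*

At very small noise, the bin width becomes the limiting factor. The next theorem covers this transition. We read $1/\log(1/\varepsilon)$ as $0$ when $\varepsilon=0$.

**Theorem 2.** *There is $\eta_0>0$, depending only on $N$ and $f_{\rm nyq}/B$, with the following property. For all large $L$, all $\eta\le\eta_0$ and all $0\le\varepsilon\le\eta^2$, the least number $p^*$ of MCS channels that senses $\mathcal X$ satisfies*

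$$\tfrac14\Psi\le p^*\le170\max\{1,\sqrt{B/G}\}\,\Psi,$$

*where*

$$\Psi=Nn\min\left\{1,\ \max\left\{\frac{\log(1/\eta)}{\log(1/\varepsilon)},\ \sqrt{\frac{\log(1/\eta)}{n}}\right\}\right\}. \tag{4}$$

*The same bounds hold for $\mathcal X_=$.*

The upper bounds are proved in Section IV and the lower bounds in Section V.

**Remark 1.** A unit-energy signal with $N$ flat bands of $n$ rows has $\eta^2=1/(Nn)$. If $\mathrm{SNR}=\varepsilon^{-2}=n^4$, the class with this $\eta$ has $\theta=1/4$. Its minimal rates are $NB/2$ for sensing and $5NB/4$ for reconstruction. Without noise, $O(N\sqrt{n\log n})$ channels locate all $Nn$ occupied rows.

## IV. The Boundary Scan Algorithm

Write $L=ML_0$, and choose integers $1\le m\le M$ and $0\le d\le g$. Put

$$\tau=\frac mM,\qquad s=N\left\lceil\frac{n+d}M\right\rceil,\qquad \kappa=\frac{L_0^s}{s!}\le e^{L_0},$$

and assume $2s\le L_0$. We use the delay patterns

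$$\begin{aligned}
\mathcal C_{\rm sen}&=\{\ell L_0+i:\ 0\le\ell<m,\ 0\le i<2s\},\\
\mathcal C_{\rm rec}&=\mathcal C_{\rm sen}\cup\{\ell L_0+i:\ 0\le\ell<M,\ 0\le i<s\}.
\end{aligned} \tag{5}$$

They have $2\tau sM$ and $(1+\tau)sM$ channels, respectively.

An *$(\alpha,\Phi)$-filter* is a polynomial $\phi(z)=\sum_{l=0}^d\phi_lz^l$ such that $\phi_0=1$, $|\phi|\le\Phi$ on the unit circle, and $|\phi(e^{\mathrm j2\pi t})|\le\alpha$ for $\tau\le t<1$. On the unit circle, write $\phi^+=\phi$ and $\phi^-=\overline\phi$.

**Algorithm 1: Boundary Scan**

1. **Filter.** For $0\le r<M$ and $0\le i<2s$, compute
$$\tilde{\boldsymbol\mu}^\pm_{r,i}=\frac1M\sum_{\ell=0}^{m-1}z_r^{-\ell L_0}\,\phi^\pm(z_{\ell L_0+i})\,\mathbf y_{\ell L_0+i}.$$
2. **Test.** For each row $k$, with $r=k\bmod M$, compute
$$D_k^\pm=\min_u\ \max_{0\le i<s}\Big\|\sum_{l=0}^su_l\,\tilde{\boldsymbol\mu}^\pm_{r,i+l}\Big\|.$$
The minimum is over polynomials of degree at most $s$ with $u(z_k)=1$ and $\|u\|_1\le\kappa$. Row $k$ *passes* the $\pm$ test if $D_k^\pm>\eta/(2\kappa)$.
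3. **Scan.** Starting from row $0$, let $a$ be the first row that passes the $+$ test. Let $b$ be the last row in $[a,\min\{a+n,L\}-1]$ that passes the $-$ test. Output $[a,b]$ and resume at row $a+n+g$. Stop when no further row passes the $+$ test.
4. **Estimate** (for $\mathcal C_{\rm rec}$ only). For each row $k$ in the output bands, let $r=k\bmod M$. Let $v$ be the Lagrange polynomial that equals $1$ at $z_k$ and vanishes at $z_{k'}$ for all other band rows $k'\equiv r\pmod M$. Set
$$\hat{\mathbf X}_k=\sum_{i=0}^{s-1}\frac{v_i}M\sum_{\ell=0}^{M-1}z_r^{-\ell L_0}\,\mathbf y_{\ell L_0+i},$$
and set all other rows to zero.

Step 2 consists of $2L$ convex programs with $s+1$ unknowns each. In our applications, $s$ stays bounded as $L$ grows.

**Theorem 3.** *Let $\phi$ be an $(\alpha,\Phi)$-filter with*

$$\nu:=\sqrt{L_0}\,(\alpha+\Phi\varepsilon)\le\frac{\eta}{3\kappa^2}. \tag{6}$$

*With either pattern in (5), Algorithm 1 returns the bands of every $\mathbf X\in\mathcal X$. With $\mathcal C_{\rm rec}$, it also gives $\|\hat{\mathbf X}-\mathbf X\|\le\kappa L_0\|\mathbf E\|$.*

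*Proof:* First, we bound the Lagrange polynomials. Within a residue class modulo $M$, the nodes $z_k$ form a regular $L_0$-gon. Two nodes that are $\Delta\le L_0/2$ steps apart have distance at least $4\Delta/L_0$. For $s'\le s$ nodes other than $z_k$, the product of their step distances from $z_k$ is at least $\lceil s'/2\rceil!\,\lfloor s'/2\rfloor!\ge2^{-s'}s'!$. Hence the polynomial $u$ of degree $s'$ that vanishes at these nodes and equals $1$ at $z_k$ satisfies

$$\|u\|_1\le 2^{s'}\Big(\frac{L_0}4\Big)^{s'}\frac{2^{s'}}{s'!}=\frac{L_0^{s'}}{s'!}\le\kappa. \tag{7}$$

Second, we identify what Step 1 estimates. Define

$$\mathbf Z_k^+=\sum_{l=0}^d\phi_l\mathbf X_{k-l},\qquad \mathbf Z_k^-=\sum_{l=0}^d\overline{\phi_l}\,\mathbf X_{k+l},$$

where rows outside $[0,L-1]$ are zero. The matrix $\mathbf Z^+$ is supported on the intervals $[a_j,b_j+d]$, and $\mathbf Z^-$ on the intervals $[a_j-d,b_j]$. These lie in $[0,L-1]$. Each matrix has at most $s$ nonzero rows in each residue class modulo $M$. Since $\phi_0=1$ and $d\le g$, (3) gives

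$$\mathbf Z^+_{a_j}=\mathbf X_{a_j},\qquad \mathbf Z^-_{b_j}=\mathbf X_{b_j}. \tag{8}$$

Moreover, $\sum_kz_k^c\mathbf Z_k^\pm=\phi^\pm(z_c)\mathbf x_c$. Orthogonality of the $M$th roots of unity therefore yields

$$\boldsymbol\mu^\pm_{r,i}:=\sum_{k\equiv r\,(\mathrm{mod}\,M)}z_k^i\mathbf Z_k^\pm=\frac1M\sum_{\ell=0}^{M-1}z_r^{-\ell L_0}\phi^\pm(z_{\ell L_0+i})\,\mathbf x_{\ell L_0+i}. \tag{9}$$

Step 1 omits the terms with $\ell\ge m$, where $|\phi^\pm|\le\alpha$, and adds noise to the others. By Cauchy–Schwarz and (2),

$$\|\tilde{\boldsymbol\mu}^\pm_{r,i}-\boldsymbol\mu^\pm_{r,i}\|\le\sqrt{L/M}\,(\alpha+\Phi\varepsilon)=\nu. \tag{10}$$

Third, we analyze the test, omitting the sign $\pm$. Suppose $\mathbf Z_k=0$. Choose $u$ to vanish at the nodes of all nonzero rows in the class of $k$, with $u(z_k)=1$. This choice is feasible by (7), and $\sum_lu_l\boldsymbol\mu_{r,i+l}=0$ for each $i<s$. Thus $D_k\le\kappa\nu\le\eta/(3\kappa)$, and the row fails.

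Suppose instead that $\|\mathbf Z_k\|\ge\eta$. Let $v$ be the Lagrange polynomial of $z_k$ among the nodes of the nonzero rows in its class. It has degree less than $s$. For every feasible $u$,

$$\sum_{i=0}^{s-1}v_i\sum_{l=0}^su_l\,\boldsymbol\mu_{r,i+l}=\sum_{k'\equiv r}v(z_{k'})u(z_{k'})\mathbf Z_{k'}=\mathbf Z_k.$$

Taking a minimizer $u$ and using (7) and (10), we obtain $\eta\le\kappa(D_k+\kappa\nu)$. Hence $D_k\ge2\eta/(3\kappa)$, and the row passes.

The matrix $\mathbf Z^+$ vanishes before $a_1$ and on each interval $[a_j+n+g,\,a_{j+1}-1]$. It also vanishes from row $a_j+n+g$ onward when $j$ is the last band. The matrix $\mathbf Z^-$ vanishes on $[b_j+1,\,a_j+n-1]$. Together with (8), this shows by induction on $j$ that Step 3 returns the exact bands.

Finally, (9) with $\phi=1$ shows that Step 4 is exact without noise. Let $\boldsymbol\delta_{r,i}$ be the noise in $M^{-1}\sum_\ell z_r^{-\ell L_0}\mathbf y_{\ell L_0+i}$. Parseval's identity and (2) give $\sum_{r}\sum_{i<s}\|\boldsymbol\delta_{r,i}\|^2\le L_0\|\mathbf E\|^2$. Each class contains at most $s$ band rows, so (7) gives

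$$\|\hat{\mathbf X}-\mathbf X\|^2\le s\kappa^2L_0\|\mathbf E\|^2\le\kappa^2L_0^2\|\mathbf E\|^2.\qquad\blacksquare$$

Next, we construct the filter. We use Selberg's minorant [18, Ch. 1]: for $0<\tau<1$ and an integer $h\ge1$, there is a real $1$-periodic trigonometric polynomial $\sigma$ of degree at most $h$ with $\sigma\le\mathbf 1_{[0,\tau]}$ and $\int_0^1\sigma=\tau-1/(h+1)$.

**Lemma 1.** *Let $\tau<1$, and let $h$ be an integer with $(h+1)\tau\ge2$. Put $\tau'=\tau-1/(h+1)$. If $\lambda\ge1$ and $d\ge19\lambda h^2$, there is an $(\alpha,\Phi)$-filter with*

$$\alpha=2e^{-\lambda},\qquad \Phi=2e^{\lambda(1/\tau'-1)}.$$

*Proof:* Let $Q(z)=(2/\tau')\sum_{l=1}^h\hat\sigma(l)z^l$. Then

$$\operatorname{Re}Q(e^{\mathrm j2\pi t})=\sigma(t)/\tau'-1.$$

The entire function $e^{\lambda Q}$ equals $1$ at the origin. Its modulus is at most $e^{-\lambda}$ on the arc $\tau\le t\le1$, and at most $e^{\lambda(1/\tau'-1)}$ on the whole circle.

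Since $\|\mathbf 1_{[0,\tau]}-\sigma\|_{L^1}=1/(h+1)$, we have $|\hat\sigma(l)|\le\tau+1/(h+1)\le3\tau'$. Thus $|Q|\le6eh<17h$ on $|z|=e^{1/h}$. By Cauchy's estimate, the moduli of the Taylor coefficients of $e^{\lambda Q}$ beyond degree $d$ sum to at most

$$e^{17\lambda h}\sum_{l>d}e^{-l/h}\le he^{17\lambda h-d/h}\le he^{-2\lambda h}\le e^{-\lambda}.$$

The Taylor polynomial of degree $d$ is therefore the required filter. $\blacksquare$

For this filter, $\alpha+\Phi\varepsilon=2e^{-\lambda}(1+\varepsilon e^{\lambda/\tau'})$. Consequently, with

$$\lambda=\log\frac{12\kappa^2\sqrt{L_0}}\eta,$$

Theorem 3 applies whenever $\tau<1$ and

$$(h+1)\tau\ge2,\qquad \tau'\log(1/\varepsilon)\ge\lambda,\qquad d\ge19\lambda h^2. \tag{11}$$

*Proof of the upper bounds in Theorem 1:* Fix $\tau_0\in(\theta,1)$ and an integer $h$ with $(h+1)\tau_0\ge2$ and $\tau_0-1/(h+1)>\theta$. Fix a large $L_0$ with $L_0/N$ a power of two. Take $m=\lceil\tau_0M\rceil$ and $d=\min\{g,M\}$. Then $\tau\to\tau_0$ and

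$$sMf_s\le N(n+2M)f_s=N(B+2f_{\rm nyq}/L_0)+o(1).$$

As $f_{\rm nyq}>3NB$, this gives $2s\le L_0$ for large $L_0$ and $L$.

The constant $\kappa$ is bounded, so $\lambda=(\theta+o(1))\log(1/\varepsilon)=o(L)$. Meanwhile, $d$ is at least a fixed multiple of $L$. Hence (11) holds for large $L$. The two patterns have rates $2\tau sMf_s$ and $(1+\tau)sMf_s$, and the gain is at most $L_0e^{L_0}$. Choosing $\tau_0$ close to $\theta$ and $L_0$ large completes the proof. $\blacksquare$

*Proof of the upper bound in Theorem 2:* Fix $L_0\ge8f_{\rm nyq}/B$ with $L_0/N$ a power of two, and take $d=\min\{g,\lfloor n/4\rfloor\}$. Then $M\le n/8$ and

$$2sM\le2N(n+d+M)\le3Nn\le L.$$

Choose $\eta_0\le(12e^{2L_0}\sqrt{L_0})^{-1}$, so that $\lambda\le2\log(1/\eta)$. Set

$$\tau_0=\max\Big\{\frac{2\lambda}{\log(1/\varepsilon)},\ \sqrt{\frac{76\lambda}d}\Big\}.$$

If $\tau_0\ge1/2$, take $m=M$ and $\phi=1$, with $\alpha=0$ and $\Phi=1$. Condition (6) follows from $\varepsilon\le\eta^2$, and $p\le3Nn$.

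If $\tau_0<1/2$, take $m=\lceil\tau_0M\rceil$. For large $L$, we have $\tau_0\ge n^{-1/2}\ge1/M$, so $\tau_0\le\tau\le2\tau_0$. With $h=\lceil2/\tau\rceil-1$, we have $h\le2/\tau$ and $\tau'\ge\tau/2$. Thus (11) holds.

In both cases, $p\le6Nn\min\{1,\tau_0\}$. Since $d\ge(n/5)\min\{1,G/B\}$ for large $L$ and $6\sqrt{760}<170$, the bound follows. $\blacksquare$

**Remark 2.** Suppose $\mathbf E=0$ and $\log(1/\eta)=o(L)$. Use the construction for Theorem 1 with the auxiliary value $\varepsilon=\exp(-\sqrt{L\log(1/\eta)})$, which gives $\theta=0$. The error in Theorem 3 is proportional to $\|\mathbf E\|$. Hence, for large $L$, every signal in $\mathcal X$ is recovered exactly at any fixed rate above $NB$.

**Remark 3.** The proof of Theorem 3 applies unchanged to analog rows in $L^2[0,f_s)$. An edge that falls inside a bin may leave little energy there, but the filter still detects it. Suppose a lower edge $\omega$ lies in bin $a$, the preceding $g$ rows vanish, and $[\omega,\omega+f_s]$ carries energy at least $2\eta^2$. Then $\mathbf Z_a^+=\mathbf X_a$, and $\mathbf Z^+_{a+1}=\mathbf X_{a+1}$ wherever $\mathbf X_a$ vanishes. So $\|\mathbf Z_a^+\|^2+\|\mathbf Z_{a+1}^+\|^2\ge2\eta^2$, and row $a$ or row $a+1$ passes the test.

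## V. Lower Bounds

The following bounds are non-asymptotic.

**Theorem 4.** *Let $n\ge2$, $N\mid L$, $L\ge N(3n+2g)$ and $\eta\le1/(7N)$. Put $\beta=\log\frac1{4N\eta}$.*

*(a) Let $0<\varepsilon<1$. If a linear sampler senses $\mathcal X$, or an MCS senses $\mathcal X_=$, then*

$$p\log\frac1\varepsilon\ge N(2n-1)\log\frac1{7N\eta}. \tag{12}$$

*(b) Let $0<\varepsilon<1$. If a linear sampler reconstructs $\mathcal X_=$ with gain $\Gamma<\eta/(2\varepsilon)$, then*

$$p\log\frac1\varepsilon\ge Nn\log\frac1{7\Gamma\varepsilon}+N(n-1)\log\frac1{7N\eta}. \tag{13}$$

*(c) If an MCS senses $\mathcal X_=$ without noise, then*

$$p\ge N\min\Big\{n,\ \tfrac12\sqrt{(n-1)\beta}\Big\}. \tag{14}$$

Dividing (12) and (13) by $\log(1/\varepsilon)$ and using $nf_s\to B$ gives the lower bounds in Theorem 1. For $\eta_0\le(7N)^{-2}$, (12) and (14) give $p^*\ge\Psi/4$ in Theorem 2.

The proof uses the windows

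$$W_j=[\,g+jL/N,\ g+jL/N+2n-2\,],\qquad 0\le j<N.$$

Each has $2n-1$ rows and lies in $[g,L-g-1]$. Rows in different windows are at least $n+g$ apart. If $\|\mathcal A(\mathbf X-\mathbf X')\|\le\varepsilon$, then $\mathbf X$ and $\mathbf X'$ can produce the same observation. The next lemma constructs such pairs from their difference.

**Lemma 2.** *Let $I_j\subseteq W_j$ be possibly empty intervals, and let $\mathbf H$ be supported on their union with $\|\mathbf H\|\le1/2$. Some nonempty intervals are marked. Assume that both end rows of $\mathbf H$ on each marked interval have norm at least $\eta$, and that each nonempty unmarked interval has exactly $n$ rows.*

*Then $\mathbf H=\mathbf X-\mathbf X'$ for some $\mathbf X,\mathbf X'\in\mathcal X$. Their bands differ if any interval is marked. Both lie in $\mathcal X_=$ if every marked interval has more than $n$ rows.*

*Proof:* On a marked interval with at most $n$ rows, set $\mathbf X=\mathbf H$ and $\mathbf X'=0$.

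On any other nonempty interval $[a,b]$, use the bands $I=[a,a+n-1]$ and $I'=[b-n+1,b]$. They overlap because $b-a\le2n-2$. Let $\mathbf W$ be supported on the end rows of $I\cap I'$. Give each such row norm $\eta$, and make it a positive multiple of the corresponding row of $\mathbf H$ when that row is nonzero. In this window, set

$$\mathbf X=\mathbf H\mathbf 1_I+\mathbf W,\qquad \mathbf X'=-\mathbf H\mathbf 1_{I'\setminus I}+\mathbf W.$$

An end row of either band that lies in the overlap has norm at least $\eta$ by the choice of $\mathbf W$. Any other end row is, up to sign, an end row of $\mathbf H$ on a marked interval. Both matrices have norm at most $1/2+\eta\sqrt{2N}\le1$, and the spacing of the windows gives the separation in (3). The last two assertions follow from the construction. $\blacksquare$

For a set $S$ of rows, let $\mathcal A_S$ be the restriction of the sampler to matrices supported on $S$. Define

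$$\mathbf T_S=\mathbf I+\varepsilon^{-2}\mathcal A_S^H\mathcal A_S,\qquad F(S)=\frac1{2J}\log\det\mathbf T_S,\qquad F(\emptyset)=0.$$

The associated norm is $\|\mathbf H\|_T^2=\|\mathbf H\|^2+\varepsilon^{-2}\|\mathcal A\mathbf H\|^2$. Call a row $k\in S$ *hidden in $S$* if $F(S)-F(S\setminus\{k\})\le\beta$.

**Lemma 3.** *For $0<\varepsilon<1$,*

$$F(S)\le p\log(1/\varepsilon)+|S|/2. \tag{15}$$

*If $\Omega$ is a nonempty set of rows hidden in $S$, there is $\mathbf H$ supported on $S$ with $\|\mathbf H\|_T\le1/2$ and $\|\mathbf H_k\|\ge2N\eta/|\Omega|$ for all $k\in\Omega$.*

*Proof:* The matrix $\mathcal A_S\mathcal A_S^H$ is $P\times P$ and has trace at most $|S|J$. The arithmetic–geometric mean inequality gives

$$\det\mathbf T_S\le\Big(1+\frac{|S|J}{P\varepsilon^2}\Big)^P\le\varepsilon^{-2P}e^{|S|J},$$

which is (15).

For $k\in\Omega$, Jacobi's identity shows that the $J\times J$ diagonal block of $\mathbf T_S^{-1}$ belonging to row $k$ has determinant

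$$\det\mathbf T_{S\setminus\{k\}}/\det\mathbf T_S\ge e^{-2J\beta}.$$

By Hadamard's inequality, some coordinate vector $\mathbf e_k$ in that row satisfies

$$\gamma_k:=(\mathbf e_k^H\mathbf T_S^{-1}\mathbf e_k)^{1/2}\ge e^{-\beta}=4N\eta.$$

The vector $\mathbf v_k=\mathbf T_S^{-1}\mathbf e_k/\gamma_k$ has unit $T$-norm, and $\langle\mathbf u,\mathbf v_k\rangle_T=\mathbf e_k^H\mathbf u/\gamma_k$ for all $\mathbf u$.

Following Bang [19], choose signs $\xi_k$ that maximize the $T$-norm of $\mathbf u=\sum_{k\in\Omega}\xi_k\mathbf v_k$. Flipping one sign cannot increase this norm, so $\operatorname{Re}\langle\mathbf u-\xi_k\mathbf v_k,\xi_k\mathbf v_k\rangle_T\ge0$. Hence $|\mathbf e_k^H\mathbf u|\ge\gamma_k$ for every $k\in\Omega$. Since $\|\mathbf u\|_T\le|\Omega|$, we may take $\mathbf H=\mathbf u/(2|\Omega|)$. $\blacksquare$

*Proof of Theorem 4:* Let $S_0=\bigcup_jW_j$. We use $4\sqrt e<7$ to absorb the last term of (15).

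*Part (a) for linear samplers.* Start with $I_j=W_j$. Whenever an end row of some $I_j$ is not hidden in the current union, delete that row.

Suppose the process stops with a nonempty union. All of its at most $2N$ end rows are then hidden. Mark every nonempty interval. Lemmas 3 and 2 give two signals in $\mathcal X$ with different bands and $\|\mathcal A(\mathbf X-\mathbf X')\|\le\varepsilon/2$. This contradicts sensing.

Thus all rows are deleted, and each deletion lowers $F$ by more than $\beta$. Hence $F(S_0)\ge N(2n-1)\beta$, and (15) gives (12).

*Part (b).* Run the same process, but delete only from intervals with more than $n$ rows. Suppose it stops while such intervals remain, and mark them. Lemmas 3 and 2 give two signals in $\mathcal X_=$ that can produce the same observation. Their distance is at least $\eta>2\Gamma\varepsilon$, which is impossible.

The process therefore reaches a union $S$ of $N$ intervals of $n$ rows each, and

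$$F(S_0)\ge F(S)+N(n-1)\beta.$$

Now take any $\mathbf H$ supported on $S$ with $\|\mathbf H\|_T\le1/2$. Lemma 2, with no marked interval, writes it as the difference of two signals in $\mathcal X_=$ that can produce the same observation. Thus $\|\mathbf H\|\le2\Gamma\varepsilon$. All eigenvalues of $\mathbf T_S$ are consequently at least $(4\Gamma\varepsilon)^{-2}$, so

$$F(S)\ge Nn\log\frac1{4\Gamma\varepsilon}.$$

Combining these bounds with (15) proves (13).

*A reduction for the MCS.* Some residue $r$ modulo $N$ contains $q\le p/N$ of the delays. For a polynomial $w$ of degree at most $2n-2$, let the first column of $\mathbf H$ be the coefficient vector of

$$N^{-1/2}z^gw(z)\sum_{j=0}^{N-1}(z/z_r)^{jL/N}, \tag{16}$$

and let the other columns vanish. Each window holds a unimodular multiple of the coefficients of $w/\sqrt N$. At $z=z_c$, the sum in (16) equals $N$ if $c\equiv r\pmod N$, and is zero otherwise. Identifying $w$ with its coefficient vector, we get

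$$\|\mathbf H\|=\|w\|,\qquad \|\mathbf A\mathbf H\|^2=\frac Np\sum_{c_i\equiv r}|w(z_{c_i})|^2=:\|\mathbf A'w\|^2. \tag{17}$$

The matrix $\mathbf A'$ has $q$ rows, its columns have norm at most $1$, and its Gram matrix is Toeplitz.

*Part (a) for an MCS on $\mathcal X_=$.* Apply the definitions preceding Lemma 3 to $\mathbf A'$, with $J=1$. The value of $F$ on an interval depends only on its length $l$; denote it by $F_l$.

If $F_{2n-1}-F_{2n-2}\le\beta$, both ends of $[0,2n-2]$ are hidden. Lemma 3 then gives $w$ with $\|w\|_T\le1/2$ and both end coefficients of modulus at least $N\eta$. By (16), (17) and Lemma 2, the MCS fails to sense $\mathcal X_=$.

Therefore $F_{2n-1}-F_{2n-2}>\beta$. The increment $F_l-F_{l-1}$ is the logarithm of the $T$-distance from a coordinate vector to the span of the preceding $l-1$ coordinate vectors. By the Toeplitz property, it is non-increasing in $l$. Hence $F_{2n-1}>(2n-1)\beta$. Applying (15) to $\mathbf A'$ and using $p\ge Nq$ gives (12).

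*Part (c).* If $q\ge n$, there is nothing to prove, so assume $q<n$. We use Halász's lemma [20]: for each integer $k\ge1$, there is a polynomial $\psi$ of degree at most $k$ with $\psi(0)=1$, $\psi(1)=0$, and $|\psi|\le e^{2/k}$ on the unit circle.

For $q\ge1$, take $k=\lfloor(n-1)/q\rfloor\ge(n-1)/(2q)$ and put

$$V(z)=\prod_{c_i\equiv r}\psi(z/z_{c_i}).$$

For $q=0$, put $V=1$. In both cases, $\deg V\le n-1$, $V(0)=1$, and $|V|\le\Lambda:=e^{4q^2/(n-1)}$ on the unit circle. The polynomial

$$w(z)=\frac{V(z)+z^n\overline{V(1/\bar z)}}{4\Lambda}$$

has norm at most $1/2$ and satisfies $\mathbf A'w=0$. It has degree $n$, and both of its end coefficients equal $1/(4\Lambda)$.

If $1/(4\Lambda\sqrt N)\ge\eta$, then (16) and Lemma 2 give two signals in $\mathcal X_=$ with different bands and identical samples. Sensing thus requires $\Lambda>1/(4\sqrt N\eta)\ge e^\beta$. This gives $q>\frac12\sqrt{(n-1)\beta}$ and proves (14). $\blacksquare$

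## VI. Conclusion

For separated bands with non-vanishing boundaries, we have determined the limiting worst-case rates of blind sensing and stable blind reconstruction in the regime of Theorem 1. They are $2\theta NB$ and $(1+\theta)NB$. The excess over the Landau rate is therefore proportional to $\theta$, and an MCS with a fixed pattern is asymptotically as good as any linear sampler of unit gain.

Three questions remain. First, $\kappa$ is independent of $L$ but can be very large, and our bound on it grows as the rate approaches the threshold. We make no performance claim at moderate SNR, where better-conditioned patterns would be needed. Second, Theorem 2 does not determine the sharp constant or the optimal dependence on a narrow guard. Third, our noise is adversarial, and random noise may permit further savings by averaging over columns.
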